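# A Short Convergence Proof for LocalSGD on Non-Convex Non-I.I.D. Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *On the Convergence of LocalSGD on Non-Convex Non-I.I.D. Functions* [Anon.] states four rates for LocalSGD. This note treats all four with one linear recursion for the distance between the workers, and corrects the last one:

1. The first three rates hold *exactly as stated*, assuming only bounded variance.
2. The fourth rate holds, with two of its terms *removed*, when the noise has a bounded fourth moment.
3. Under bounded variance alone, the fourth rate is *false* as a bound with an absolute constant. It becomes true with one extra term, which a two-dimensional example attains.

## 1 Introduction

The setting is that of [Anon.]. Norms are Euclidean for vectors and spectral for matrices.

| | |
|---|---|
| **Model:** | Minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$, where each $\nabla f_i$ is $L$-Lipschitz and $f^*=\inf f>-\infty$ |
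| **Oracle:** | At time $t$, worker $i$ receives $\mathbf g_t^i=G_i(\mathbf x_t^i,\xi_t^i)$, with the $\xi_t^i$ i.i.d. |
| **$\varepsilon$-solution:** | $\mathbb E\Vert\nabla f(\hat{\mathbf x})\Vert^2\le\varepsilon$ |

For all $i$ and $\mathbf x$, the oracle satisfies

$$\mathbb E\,G_i(\mathbf x,\xi)=\nabla f_i(\mathbf x),\qquad \mathbb E\|G_i(\mathbf x,\xi)-\nabla f_i(\mathbf x)\|^2\le\sigma^2. \tag{1}$$

LocalSGD runs $R$ rounds of $\tau$ steps, so $T=\tau R$ steps in all. The workers start from a common point $\mathbf x_0$ with $f(\mathbf x_0)-f^*\le\Delta$, where $L,\Delta>0$, and iterate

$$\mathbf x_{t+1}^i=\begin{cases}\frac1n\sum_j(\mathbf x_t^j-\eta\mathbf g_t^j)&\text{if }\tau\text{ divides }t+1,\\ \mathbf x_t^i-\eta\mathbf g_t^i&\text{otherwise.}\end{cases} \tag{2}$$

The output $\hat{\mathbf x}$ is the average $\bar{\mathbf x}_t=\frac1n\sum_i\mathbf x_t^i$ at a uniformly random time $t<T$. The quantity to bound is therefore

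$$\mathcal G:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2 .$$

Throughout, $\mathcal O(\cdot)$ hides only absolute constants.

### 1.1 Assumptions

The first three assumptions come from [Anon.].

**Assumption 1** (gradient similarity). *For all $\mathbf x$,*

$$\max_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|\le\zeta,\qquad\text{or}\qquad\frac1n\sum_i\|\nabla f_i(\mathbf x)-\nabla f(\mathbf x)\|^2\le\bar\zeta^2 .$$

*Each rate uses only the inequality whose constant appears in it.*

**Assumption 2** (Hessian similarity). *Each $f_i$ is $C^2$, with $\|\nabla^2f_i-\nabla^2f\|\le\delta$ everywhere. Some $\hat f\in\mathbf{conv}\{f_1,\dots,f_n\}$ has an $\mathcal M$-Lipschitz Hessian.*

**Assumption 3** (weak convexity). *Some $\tilde f\in\mathbf{conv}\{f_1,\dots,f_n\}$ is $\rho$-weakly convex, that is, $\tilde f+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.*

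The next assumption is not in [Anon.]. It serves only to remove one term from the last rate.

**Assumption 4** (fourth moment). *For all $i$ and $\mathbf x$, $\mathbb E\|G_i(\mathbf x,\xi)-\nabla f_i(\mathbf x)\|^4\le\sigma^4$.*

### 1.2 Related Work

Write $\Xi_t=\frac1n\sum_i\|\mathbf x_t^i-\bar{\mathbf x}_t\|^2$.

**LocalSGD and its distance lemmas**

- Pairing a descent lemma for $\bar{\mathbf x}_t$ with a bound on $\Xi_t$ is standard [Stich, 2018, Koloskova et al., 2020]. Item 0 of Theorem 1 and the method of tuning the stepsize are in the latter paper.
- [Anon.] quotes item 0 and proves two distance lemmas. The first compares pairs of workers, following Woodworth et al. [2020]. The second feeds a Taylor estimate back into the recursion for $\Xi_t$. That makes the recursion quadratic, and calls for a strengthened induction and two stepsize restrictions involving $\mathcal M$.
- Luo et al. [2025] is the closest published work. It proves gains from weak convexity without uniform gradient similarity, and from higher-order similarity and smoothness. As I recall it, it uses a noiseless comparison sequence and the fact that the mean minimizes the average squared distance. Both ideas are used below. Also from memory, its higher-order rate keeps $L$ in a noise term where item 1 has $\delta$.
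- For convex functions, Patel et al. [2026] control $\Xi_t$ by the gradient disagreement at the averaged iterate, as is done here.

**Higher-order smoothness**

- Yuan and Ma [2020], Glasgow et al. [2022] and Patel et al. [2024] exploit a Lipschitz Hessian under a fourth-moment bound on the noise. Patel [2025] develops fourth-moment bounds on the distance for this purpose.
- The Taylor estimate in (10) below is that of [Anon., Lemma 8], and its homogeneous form is in Yuan and Ma [2020]. It is reproved here.

**A gap in the original proof**

Lemma 5 of [Anon.] states a pathwise bound on $\Xi_t$, but its proof concerns only $\mathbb E\,\Xi_t$. Equations (26) and (49) there use the square of that bound for $\mathbb E[\Xi_t^2]$, which can be infinite under (1). Both rates involving $\mathcal M$ therefore need another argument.

### 1.3 Contributions

1. **One distance lemma for all four cases.** A triangle inequality gives a linear recursion for $\sqrt{\Xi_t}$. It needs no Taylor estimate, no chain of Young inequalities and no restriction involving $\mathcal M$. The same recursion gives the second moment, the fourth moment and the variance of the iterates.
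2. **No fourth moment in item 1.** The Taylor estimate is applied only to the *mean* of the gradient error. The *variance* of that error is small because the workers are independent within a round.
3. **A corrected item 3,** with an example showing that the correction is necessary.

## 2 Theory

### 2.1 Convergence analysis

Set

$$S=\sqrt{\frac{L\Delta\sigma^2}{n\tau R}},\qquad H(a,z)=\Big(\frac{a\Delta z}{R}\Big)^{2/3}+\frac{(a\Delta\sigma)^{2/3}}{\tau^{1/3}R^{2/3}},\qquad W=\frac{(L\Delta\sigma)^{2/3}}{(n\tau)^{1/3}R^{2/3}},$$

$$K=H(\delta,\bar\zeta)+\Big(\frac{\mathcal M^2\Delta^4\bar\zeta^4}{R^4}\Big)^{1/5}+\frac{(\mathcal M^2\Delta^4\sigma^4)^{1/5}}{\tau^{2/5}R^{4/5}} .$$

**Theorem 1** (non-convex functions). *Suppose Assumption 1 holds. In each case below, a suitable stepsize $\eta>0$ in (2) gives the stated bound.*

*0. With no further assumption,*

$$\mathcal G\le\mathcal O\Big(\frac{L\Delta}{R}+S+H(L,\bar\zeta)\Big). \tag{3}$$

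*1. With Assumption 2,*

$$\mathcal G\le\mathcal O\Big(\frac{L\Delta}{R}+S+K\Big). \tag{4}$$

*2. With Assumption 3,*

$$\mathcal G\le\mathcal O\Big(\Big(\frac L\tau+\rho\Big)\frac\Delta R+S+H(L,\zeta)\Big). \tag{5}$$

*3. With Assumptions 2 and 3,*

$$\mathcal G\le\mathcal O\Big(\Big(\frac L\tau+\rho+\delta\Big)\frac\Delta R+S+K+W\Big), \tag{6}$$

*and $W$ can be deleted if Assumption 4 also holds.*

Items 0–2 are exactly those of [Anon., Theorem 1]. Item 3 there claims, without Assumption 4, that

$$\mathcal G\le\mathcal O\Big(\Big(\frac L\tau+\rho+\delta+(\mathcal M\bar\zeta)^{1/2}+\frac{(\mathcal M\sigma)^{1/2}}{\tau^{1/4}}\Big)\frac\Delta R+S+K\Big). \tag{7}$$

In that generality the claim is false.

**Proposition 2** (the extra term is needed). *Let $n\ge2$, $R\ge1$, $\tau=n^2R$ and $0<\mathcal M\le1$. There is an instance satisfying (1) and Assumptions 1–3, with $L=\Delta=\sigma=1$ and $\zeta=\bar\zeta=\delta=\rho=0$, on which every stepsize $\eta>0$ gives*

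$$\mathcal G\ge\frac1{32nR}=\frac W{32}.$$

For these parameters, the expression in (7) tends to $(nR)^{-2}+n^{-3/2}R^{-1}$ as $\mathcal M\to0$. It is too small by a factor of order $\sqrt n$, for every $R$. Appendix B gives the instance.

**Remark 1** (when the original item 3 holds). Theorem 1 gives (7) under Assumption 4. Since $W=(L\Delta/R)^{1/3}S^{2/3}$, it also gives (7) under (1) alone in each of these cases:

- $\sigma=0$, where $W=0$;
- $R\ge n\tau L\Delta/\sigma^2$, where $W\le S$;
- $\delta\ge L/\sqrt n$, where $W\le K$;
- $\tau=\mathcal O(1)$, because $W\le L\Delta/R+S$.

In particular, for any fixed problem and fixed $\tau$, (7) holds as printed for all large $R$.

**Remark 2** (communication complexity and linear speedup). [Anon.] applies its theorem in two regimes, $\tau\to\infty$ and $\tau=\mathcal O(1)$. The term $W$ vanishes in the first and is absorbed in the second, so the correction affects neither.

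### 2.2 Proof of Theorem 1

The four cases use the following parameters.

| Item | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\lambda$ | $L$ | $L$ | $\rho$ | $\rho+2\delta$ |
| $z$ | $\bar\zeta$ | $\bar\zeta$ | $2\zeta$ | $\bar\zeta$ |

From now on, assume $\eta\le1/(L+\lambda\tau)$, and put

$$D=6\eta(\tau z+\sqrt\tau\,\sigma),\qquad \mathbf b_t=\frac1n\sum_i\nabla f_i(\mathbf x_t^i)-\nabla f(\bar{\mathbf x}_t).$$

Given $t$, let $s=\tau\lfloor t/\tau\rfloor$ be the start of its round. Write $\mathbb E_s$ for expectation conditional on the samples drawn before time $s$, and $\mathrm{Var}_s(\mathbf y)=\mathbb E_s\|\mathbf y-\mathbb E_s\mathbf y\|^2$. Both lemmas below are proved in Appendix A.

**Lemma 3** (descent lemma). *We have*

$$\mathcal G\le\frac{2\Delta}{\eta T}+\frac{L\eta\sigma^2}{n}+\max_{t<T}\mathbb E\|\mathbf b_t\|^2, \tag{8}$$

$$\|\mathbf b_t\|\le L\sqrt{\Xi_t},\qquad \mathrm{Var}_s(\mathbf b_t)\le\frac{4L^2}{n^2}\sum_i\mathrm{Var}_s(\mathbf x_t^i). \tag{9}$$

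*Under Assumption 2, also*

$$\|\mathbf b_t\|\le2\delta\sqrt{\Xi_t}+\tfrac12\mathcal M\,\Xi_t. \tag{10}$$

**Lemma 4** (distance lemma). *In all four cases $\mathbb E_s\Xi_t\le D^2$, and under Assumption 4 also $\mathbb E_s[\Xi_t^2]\le D^4$. In cases 1 and 3, $\frac1n\sum_i\mathrm{Var}_s(\mathbf x_t^i)\le36\eta^2\tau\sigma^2$.*

*Proof of Theorem 1.* In cases 0 and 2, the lemmas give $\mathbb E\|\mathbf b_t\|^2\le L^2D^2$. In cases 1 and 3, together with Jensen's inequality, they give

$$\mathbb E_s\|\mathbf b_t\|^2=\|\mathbb E_s\mathbf b_t\|^2+\mathrm{Var}_s(\mathbf b_t)\le\big(2\delta D+\tfrac12\mathcal MD^2\big)^2+\frac{144L^2\eta^2\tau\sigma^2}{n}. \tag{11}$$

In case 1 we have $L\eta\tau\le1$, so the last term is at most $144L\eta\sigma^2/n$. In case 3 with Assumption 4, squaring (10) gives instead $\mathbb E\|\mathbf b_t\|^2\le8\delta^2D^2+\frac12\mathcal M^2D^4$.

Let $q=\tau^2z^2+\tau\sigma^2$, so that $D^2\le72\eta^2q$. In every case, (8) becomes

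$$\mathcal G\le\mathcal O\Big(\frac\Delta{\eta T}+c_1\eta+c_2\eta^2+c_4\eta^4\Big),$$

with $c_1=L\sigma^2/n$ and the following coefficients.

| Case | $c_2$ | $c_4$ |
|---|---|---|
| 0 and 2 | $L^2q$ | $0$ |
| 1, and 3 with Assumption 4 | $\delta^2q$ | $\mathcal M^2q^2$ |
| 3 | $\delta^2q+L^2\tau\sigma^2/n$ | $\mathcal M^2q^2$ |

Choose $1/\eta=L+\lambda\tau+\sum_{j\in\{1,2,4\}}(c_jT/\Delta)^{1/(j+1)}$. Then

$$\mathcal G\le\mathcal O\Big(\Big(\frac L\tau+\lambda\Big)\frac\Delta R+\Big(\frac{c_1\Delta}{T}\Big)^{1/2}+\Big(\frac{c_2\Delta^2}{T^2}\Big)^{1/3}+\Big(\frac{c_4\Delta^4}{T^4}\Big)^{1/5}\Big).$$

Substituting the coefficients and $T=\tau R$ gives (3)–(6). ∎

## 3 Conclusion

| | [Anon.] | This note |
|---|---|---|
| Distance arguments | Two, with item 0 quoted | One, covering item 0 |
| Recursion for item 3 | Quadratic in $\Xi_t$ | Linear in $\sqrt{\Xi_t}$ |
| Distance lemma uses $\mathcal M$ | Yes | No |
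| Item 1 | Needs a bound on $\mathbb E[\Xi_t^2]$ | Second moments suffice |
| Item 3, bounded variance | False with an absolute constant | True with $W$, which is attained |
| Item 3, bounded fourth moment | Not considered | True with two terms fewer |

Table 1: The two analyses compared.

## References

Anonymous [Anon.]. On the convergence of LocalSGD on non-convex non-i.i.d. functions. Manuscript.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. In *AISTATS*, PMLR 151:9050–9090, 2022.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In *ICML*, pages 5381–5393, 2020.

R. Luo, S. U. Stich, S. Horváth, and M. Takáč. Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis. In *AISTATS*, PMLR 258:2539–2547, 2025.

K. K. Patel. What makes local updates effective: The role of data heterogeneity and smoothness. arXiv:2507.00195, 2025.

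K. K. Patel, M. Glasgow, A. Zindari, L. Wang, S. U. Stich, Z. Cheng, N. Joshi, and N. Srebro. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. In *COLT*, 2024.

K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

S. U. Stich. Local SGD converges fast and communicates little. arXiv:1805.09767, 2018.

A. Suvorikova, E. Gladin, D. Dvinskikh, A. Agafonov, M. Alkousa, Y. Dorn, V. Matyukhin, and A. Gasnikov. Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. arXiv:2609.32962, 2026.

B. Woodworth, K. K. Patel, and N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. In *NeurIPS*, 2020.

H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. In *NeurIPS*, 2020.

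## A Techniques

### A.1 Basic techniques

Both tools are standard. The second is a discrete Grönwall argument combined with the 2-smoothness of $L^p$.

**Lemma 5** (gradient step). *If $h$ is $\lambda$-weakly convex with $L$-Lipschitz gradient and $\eta\le1/L$, then $\mathbf x\mapsto\mathbf x-\eta\nabla h(\mathbf x)$ is $(1+\eta\lambda)$-Lipschitz.*

*Proof.* If $h$ is $C^2$, the Jacobian $I-\eta\nabla^2h$ is symmetric with spectrum in $[0,1+\eta\lambda]$. In general, mollify $h$. This preserves both hypotheses, and the gradients converge pointwise. ∎

**Lemma 6** (linear recursion). *Let $p\in\{2,4\}$, $\gamma=1+1/\tau$ and $\alpha,\beta\ge0$. Suppose random vectors in a Euclidean space with norm $|\cdot|$ satisfy $U_0=0$ and*

$$U_{k+1}=V_k+Z_k,\qquad |V_k|\le\gamma|U_k|+\alpha,\qquad\mathbb E[Z_k\mid V_k]=0,\qquad\mathbb E|Z_k|^p\le\beta^p .$$

*Then $u_k:=(\mathbb E|U_k|^p)^{1/p}\le6(\tau\alpha+\sqrt\tau\beta)$ for $k\le\tau$.*

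*Proof.* Let $v_k=(\mathbb E|V_k|^p)^{1/p}$, so $v_k\le\gamma u_k+\alpha$. We claim that $u_{k+1}^2\le v_k^2+4\beta^2$. For $p=2$ this follows from orthogonality. For $p=4$, expanding the square of $|V|^2+2\langle V,Z\rangle+|Z|^2$ gives

$$|V+Z|^4\le|V|^4+4|V|^2\langle V,Z\rangle+8|V|^2|Z|^2+3|Z|^4 .$$

The second term has mean zero, so by Cauchy–Schwarz $u_{k+1}^4\le v_k^4+8v_k^2\beta^2+3\beta^4\le(v_k^2+4\beta^2)^2$.

Now $u_k\le\gamma^k(k\alpha+2\sqrt k\beta)$ by induction, because the triangle inequality in $\mathbb R^2$ gives

$$u_{k+1}\le\gamma^{k+1}\big\|\big((k+1)\alpha+2\sqrt k\beta,\ 2\beta\big)\big\|\le\gamma^{k+1}\big((k+1)\alpha+2\sqrt{k+1}\,\beta\big).$$

Finally, $\gamma^k<3$ for $k\le\tau$. ∎

### A.2 Proof of the descent lemma

*Proof of (8).* At every step, including communication steps, $\bar{\mathbf x}_{t+1}=\bar{\mathbf x}_t-\frac\eta n\sum_i\mathbf g_t^i$. Given the past, $\frac1n\sum_i\mathbf g_t^i$ has mean $\mathbf h_t=\nabla f(\bar{\mathbf x}_t)+\mathbf b_t$ and variance at most $\sigma^2/n$. By smoothness and $L\eta\le1$,

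$$\begin{aligned}\mathbb Ef(\bar{\mathbf x}_{t+1})-\mathbb Ef(\bar{\mathbf x}_t)&\le\mathbb E\Big[-\eta\langle\nabla f(\bar{\mathbf x}_t),\mathbf h_t\rangle+\frac\eta2\|\mathbf h_t\|^2\Big]+\frac{L\eta^2\sigma^2}{2n}\\&=\frac\eta2\,\mathbb E\big[\|\mathbf b_t\|^2-\|\nabla f(\bar{\mathbf x}_t)\|^2\big]+\frac{L\eta^2\sigma^2}{2n}.\end{aligned}$$

Sum over $t<T$ and divide by $\eta T/2$. ∎

*Proof of (9).* The first bound follows from $\mathbf b_t=\frac1n\sum_i[\nabla f_i(\mathbf x_t^i)-\nabla f_i(\bar{\mathbf x}_t)]$.

For the second, any $L$-Lipschitz map $F$ satisfies $\mathrm{Var}\,F(\mathbf y)\le\mathbb E\|F(\mathbf y)-F(\mathbb E\mathbf y)\|^2\le L^2\,\mathrm{Var}\,\mathbf y$. Under $\mathbb E_s$ the points $\mathbf x_t^1,\dots,\mathbf x_t^n$ are independent, since each depends only on its own worker's samples in the current round. Hence each of $\frac1n\sum_i\nabla f_i(\mathbf x_t^i)$ and $\nabla f(\bar{\mathbf x}_t)$ has conditional variance at most $\frac{L^2}{n^2}\sum_i\mathrm{Var}_s(\mathbf x_t^i)$. Their difference has at most four times this variance. ∎

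*Proof of (10).* The vectors $\mathbf d^i=\mathbf x_t^i-\bar{\mathbf x}_t$ sum to zero, so

$$\mathbf b_t=\frac1n\sum_i\int_0^1\big[\nabla^2f_i(\bar{\mathbf x}_t+\theta\mathbf d^i)-\nabla^2\hat f(\bar{\mathbf x}_t)\big]\mathbf d^i\,d\theta .$$

Since $\hat f$ is a convex combination of the $f_j$, we have $\|\nabla^2f_i-\nabla^2\hat f\|\le2\delta$ everywhere. The bracket therefore has norm at most $2\delta+\mathcal M\theta\|\mathbf d^i\|$. Integrate, and use $\frac1n\sum_i\|\mathbf d^i\|\le\sqrt{\Xi_t}$. ∎

### A.3 Proof of the distance lemma

For $X=(\mathbf x^1,\dots,\mathbf x^n)$, define

$$|X|^2=\frac1n\sum_i\|\mathbf x^i\|^2,\qquad \bar X=(\bar{\mathbf x},\dots,\bar{\mathbf x}),\qquad PX=X-\bar X,\qquad\Phi(X)=\big(\mathbf x^i-\eta\nabla f_i(\mathbf x^i)\big)_i .$$

Then $P$ is an orthogonal projection and $\Xi_t=|PX_t|^2$. Between communications, $X_{t+1}=\Phi(X_t)-\eta N_t$. Given the past, the noise $N_t$ has mean zero and $\mathbb E|N_t|^2\le\sigma^2$. Under Assumption 4, Jensen's inequality also gives $\mathbb E|N_t|^4\le\sigma^4$.

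In cases 0, 1 and 3, every $f_i$ is $\lambda$-weakly convex. This follows from smoothness when $\lambda=L$, and from $\|\nabla^2f_i-\nabla^2\tilde f\|\le2\delta$ in case 3. By Lemma 5 and $\eta\lambda\le1/\tau$, the map $\Phi$ is $\gamma$-Lipschitz. Moreover, $P\Phi(\bar X)=-\eta(\nabla f_i(\bar{\mathbf x})-\nabla f(\bar{\mathbf x}))_i$. Hence

$$\boxed{\ |P\Phi(X)|\le|\Phi(X)-\Phi(\bar X)|+|P\Phi(\bar X)|\le\gamma|PX|+\eta z.\ } \tag{12}$$

In case 2, let $\tilde\Phi$ be the same map with every $f_i$ replaced by $\tilde f$. The same argument gives $|P\tilde\Phi(X)|\le\gamma|PX|$. Since $|\Phi(X)-\tilde\Phi(X)|\le2\eta\zeta$, again $|P\Phi(X)|\le\gamma|PX|+\eta z$.

Apply Lemma 6 under $\mathbb E_s$, up to $k=t-s$, with

$$U_k=PX_{s+k},\qquad V_k=P\Phi(X_{s+k}),\qquad\alpha=\eta z,\qquad\beta=\eta\sigma .$$

Taking $p=2$ and $p=4$ gives the two bounds on $\Xi_t$.

For the variance in cases 1 and 3, let $Y_k=\Phi^k(X_s)$ be the noiseless trajectory. Apply Lemma 6 with $U_k=X_{s+k}-Y_k$, $V_k=\Phi(X_{s+k})-\Phi(Y_k)$, $\alpha=0$ and $\beta=\eta\sigma$. Since $Y_k$ is constant under $\mathbb E_s$,

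$$\frac1n\sum_i\mathrm{Var}_s(\mathbf x_t^i)\le\mathbb E_s|X_t-Y_{t-s}|^2\le36\eta^2\tau\sigma^2. \qquad ∎$$

## B Comments on the original item 3

This appendix is not used in the proof of Theorem 1. The example relies on a single rare outlier, a familiar device in heavy-tailed estimation (see, e.g., Suvorikova et al. [2026]). The outlier throws one worker so far that it cannot return within the round.

*Proof of Proposition 2.* Let $A=1/\mathcal M\ge1$ and $\mu=1/(2nR)$. Give every worker the function

$$f(u,v)=A^2\log\cosh(u/A)+\frac\mu2v^2,$$

and start from $(u_0,v_0)=(0,\sqrt{2/\mu})$. The gradient is $(A\tanh(u/A),\,\mu v)$. Thus $f$ is convex, its gradient is $1$-Lipschitz, its Hessian is $\mathcal M$-Lipschitz, and $f(u_0,v_0)-f^*=1$.

The oracle returns $\nabla f+(\xi,0)$. With $\pi=(2\tau A)^{-2}$, the noise $\xi$ takes each of the values $\pm2\tau A$ with probability $\pi/2$, and is $0$ otherwise. It has mean $0$ and variance $1$.

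*Small stepsizes: $\eta\tau\le n$.* Here $\eta\mu T\le\frac12$, so $v_t=(1-\eta\mu)^tv_0\ge v_0/2$ for all $t\le T$. Hence $\mathcal G\ge\mu^2v_0^2/4=1/(4nR)$.

*Large stepsizes: $\eta\tau>n$.* Write $t=s+k$, where $s$ is the start of the round and $0\le k<\tau$. Consider the event that exactly one of the $nt$ samples drawn before time $t$ is nonzero, and that it is one of the $nk$ samples of the current round. Since $nT\pi=1/(4nA^2)\le\frac14$, this event has probability

$$nk\pi(1-\pi)^{nt-1}\ge\tfrac34nk\pi .$$

On this event, $n-1$ workers still have $u=0$. The remaining worker jumped to $|u|=2\eta\tau A$ and has since moved by at most $\eta A$ per step. At time $t$ it therefore has $|u|\ge\eta\tau A$. So $|\bar u_t|\ge\eta\tau A/n>A$, and $\|\nabla f(\bar{\mathbf x}_t)\|^2\ge A^2\tanh^2(1)\ge A^2/2$. It follows that

$$\mathbb E\|\nabla f(\bar{\mathbf x}_t)\|^2\ge\frac34nk\pi\cdot\frac{A^2}2=\frac{3nk}{32\tau^2}.$$

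The average of $k$ over a round is $(\tau-1)/2\ge\tau/3$, because $\tau\ge4$. Hence $\mathcal G\ge n/(32\tau)=1/(32nR)$.

Finally, $W=(n^3R)^{-1/3}R^{-2/3}=1/(nR)$ for these parameters. ∎
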